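# ON DISCONTINUOUS QUASI-VARIATIONAL INEQUALITIES WITHOUT LOCAL COMPACTNESS: KARAMARDIAN'S CONDITION FORCES AN UNCONSTRAINED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a closed convex subset of a normed space $X$ that is not locally compact. Let $T:D\to2^{X^*}$ have nonempty convex $w^*$-compact values and satisfy the closedness condition of Yao and Guo. Let $S:D\to 2^D$ have a closed graph and convex values meeting a compact convex set $Q\subseteq D$. We prove that if Karamardian's inequality holds near the fixed points of $S$ in $Q$, outside some compact set, then one of these fixed points solves the variational inequality on the whole of $D$. In particular, it solves the quasi-variational inequality. Neither lower semicontinuity of $S$, nor interior points, nor completeness is required, and the conclusion characterizes the nontrivial domains that are not locally compact. An existence theorem stated by Chu and Lin is therefore true on all such domains, although we show that it fails in $R^3$. We also prove that Ricceri's conjecture holds in every normed space once its coercivity condition is imposed on a neighborhood of the fixed point set.

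**Keywords:** quasi-variational inequality, Karamardian condition, Ricceri's conjecture, Minty's lemma, Baire category.

**Mathematics Subject Classification:** 47H04, 47H10, 47J20, 49J40.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real normed space and $D$ is a nonempty closed convex subset of $X$. Given multifunctions $T:D\to2^{X^*}$ and $S:D\to2^D$, we compare the problem of Chan and Pang [3],

**QVI**$(T,S,D)$: Find $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ with $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$,

with the problem in which the moving constraint is absent,

**VI**$(T,D)$: Find $\bar x\in D$ and $\bar y\in T(\bar x)$ with $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in D$.

A fixed point of $S$ that solves the second problem also solves the first. We call it an *unconstrained solution*. In general one does not expect such a solution to exist.

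Put
$$\varphi(x,z)=\inf_{y\in T(x)}\langle y,x-z\rangle\qquad(x\in D,\ z\in X).$$
In the theory of discontinuous problems, $T$ is required to satisfy (T0) and one of (T1), (T2):

- (T0) each $T(x)$ is nonempty, convex and $w^*$-compact;
- (T1) $\{x\in D;\ \varphi(x,z)\le0\}$ is closed for each $z\in D$;
- (T2) $\{x\in D;\ \inf_{y\in T(x)}\langle y,u\rangle\le0\}$ is closed for each $u\in D-D$.

Condition (T1) is used by Yao and Guo [16], and (T2) by Ricceri [15]. Let $H\subseteq K$ be compact subsets of $D$. Following [12] and [4], we say that $T$ and $S$ satisfy the *Karamardian condition on* $(H,K)$ if, for all $x\in D\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap H$ satisfies $\langle y,z-x\rangle<0$.

In finite dimensions, the following is a special case of a result of Cubiotti [5, Theorem 3.2].

**Theorem A.** *Let $D$ be finite-dimensional and let $H\subseteq K$ be compact subsets of $D$. Suppose that*

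- (i) *$T$ satisfies* (T0) *and* (T2)*;*
- (ii) *$S$ is lower semicontinuous, with a closed graph and convex values meeting $H$;*
- (iii) *if $x\in S(x)\setminus K$, then $\varphi(x,z)>0$ for some $z\in S(x)\cap H$.*

*Then* QVI$(T,S,D)$ *has a solution in $K$.*

In 1995, Ricceri [15] conjectured an infinite-dimensional version, recalled as Conjecture 2.8 below. Cubiotti [6] proved it in normed spaces for Lipschitzian $S$. Cubiotti and Yen [9] and Cubiotti [7] treated Hausdorff lower semicontinuous $S$. In these results the values of $S$ have interior points relative to the affine hull of the domain.

Chu and Lin [4, Theorem 2.7] proposed to do without that requirement by using the Karamardian condition. They allow $S$ a separate domain and impose the condition on a neighborhood of $D$. Since their condition involves $S(x)$ at every $x\in D\setminus K$, we restrict $S$ to $D$ and state their result as follows.

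**Assertion B.** *Let $H\subseteq K$ be compact subsets of $D$, with $H$ finite-dimensional. Suppose that*

- (i) *$T$ satisfies* (T0) *and* (T1)*;*
- (ii) *$S$ is Hausdorff continuous, with closed convex values meeting $H$, and $\operatorname{ri}S(x)\ne\emptyset$ for $x\in K$;*
- (iii) *$T$ and $S$ satisfy the Karamardian condition on $(H,K)$.*

*Then* QVI$(T,S,D)$ *has a solution in $K$.*

Cubiotti and Yao [8] returned to this problem with a weaker coercivity assumption and Hausdorff lower semicontinuous constraints. The proof in [4] applies a result on multifunctions with values in a fixed affine set $V$ to $V=\operatorname{aff}S(\bar x)$, although the other values of $S$ need not lie in $V$. Example 3.1 shows that the assertion is in fact false for a compact set in $R^3$.

Our purpose is to show that the situation reverses when $D$ is *not* locally compact. This covers every infinite-dimensional $D$ with a relative interior point, as well as sets such as the positive cone of $L^p[0,1]$. On such domains Assertion B is true, with a closed graph in place of Hausdorff continuity and with no condition on interiors. Moreover, **its hypotheses force an unconstrained solution** (Theorem 2.6). The Karamardian inequality may be non-strict, and it is needed only near the fixed points of $S$ in $\operatorname{conv}H$. Apart from singletons, no locally compact domain has this property (Corollary 2.7).

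The result has two consequences. First, without local compactness, the Karamardian condition can never hold for a problem of this class whose constraint is binding at every solution. Second, Ricceri's conjecture holds in every normed space if its coercivity condition is extended from the fixed point set to any neighborhood of it (Theorem 2.9). We make no claim about the conjecture without this extension.

For $S\equiv\{h\}$ and an empty exceptional set, the main theorem is a form of Minty's lemma [14]. The difficulty is to replace $h$ by a multifunction and to remove an arbitrary compact exceptional set. A density argument cannot do this (Example 3.3). We combine the partition of unity argument of Browder [1], in the approximate form of Cellina [2], with a category theorem for possibly incomplete convex sets (Proposition 2.2).

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $B(r)=B(0,r)$. The interior of a convex set relative to its affine hull is denoted by $\operatorname{ri}$. If one point of $D$ has a compact neighborhood in $D$, a homothety shows that all closed bounded subsets of $D$ are compact. Thus, if $0\in D$ and $D$ is not locally compact, then $D\cap B(1)$ is not compact. A set $G\subseteq D$ is *radially open in $D$* if, for all $w\in G$ and $d\in D$, we have $w+\eta(d-w)\in G$ for all sufficiently small $\eta>0$.

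## 2. MAIN THEOREMS ON QVI$(T,S,D)$

We begin with four propositions. The first is standard.

**Proposition 2.1.** *Assume* (T0)*, and let $x\in D$. Then $T(x)$ is norm bounded, so $\varphi(x,\cdot)$ is concave and Lipschitzian on $X$. For every nonempty convex $A\subseteq X$,*
$$\sup_{z\in A}\varphi(x,z)=\min_{y\in T(x)}\ \sup_{z\in A}\ \langle y,x-z\rangle .\tag{2.1}$$

**Proof.** The $w^*$-compact set $T(x)$ is the union of the $w^*$-closed sets $\{y\in T(x);\ \|y\|\le n\}$. By Baire's theorem, some $y_0\in T(x)$ has a norm bounded $w^*$-neighborhood in $T(x)$. Since $T(x)$ is convex and $w^*$-bounded, this neighborhood contains $y_0+\varepsilon(T(x)-y_0)$ for some $\varepsilon>0$. Hence $T(x)$ is norm bounded. Equality (2.1) is Kneser's minimax theorem [13]. ∎

The next proposition is the only place where the failure of local compactness is used. Since $X$ need not be complete, $D$ itself may be a countable union of compact sets.

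**Proposition 2.2.** *Suppose that $D$ is not locally compact. If a nonempty set $G\subseteq D$ is radially open in $D$ and is a $G_\delta$ subset of $D$, then $G$ is contained in no compact subset of $X$.*

**Proof.** Suppose that the closure $M$ of $G$ in $X$ is compact. After a translation, $0\in G$. Choose $d_k\in D\cap B(1)$ with no subsequence converging in $X$. Let $\widehat X$ be the completion of $X$, let $(e_k)$ be the unit vector basis of $\ell^1$, and define
$$J:\ell^1\to\widehat X,\qquad Jt=\sum_k t_kd_k .$$
Since $D$ is closed and convex and contains $0$,
$$t\ge0,\quad \sum_k t_k\le1,\quad Jt\in X\quad\Longrightarrow\quad Jt\in D.\tag{2.2}$$

*A Cantor set of directions.* By (2.2) and radial openness, we can choose $\varepsilon_k\in(0,2^{-k})$ inductively so that $\sum_{k\in A}\varepsilon_kd_k\in G$ for every finite $A\subseteq\mathbb N$. Indeed, each step imposes finitely many conditions, all of which hold for small $\varepsilon_k$. For arbitrary $A\subseteq\mathbb N$, put $u_A=\sum_{k\in A}\varepsilon_ke_k$. Since $M$ is compact, it is closed in $\widehat X$. Hence $Ju_A\in M\subseteq D$.

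Call a vector *admissible* if it is $u_A$ for some $A$, or $-u_A$ for some finite $A$. Let
$$\Gamma=\Big\{t\in\ell^1;\ t_k>0\ \text{for all }k,\ \ \sum_kt_k<1,\ \ Jt\in G\Big\}.$$
This set contains $\eta u_{\mathbb N}$ for small $\eta>0$. The set $G$ is $G_\delta$ in $M$, and hence in $\widehat X$. So $\Gamma$ is $G_\delta$ in $\ell^1$, and is a Baire space. By (2.2) and radial openness,
$$t\in\Gamma,\ u\text{ admissible}\quad\Longrightarrow\quad t+\eta u\in\Gamma\ \text{ for all small }\eta\ge0.\tag{2.3}$$
Let $F$ be the closure of $\Gamma$ in $\ell^1$. Then $J(F)\subseteq M$.

*Cones of local invariance.* Fix a countable base of open balls of $\ell^1$, and let $\mathcal V$ consist of those that meet $F$. For $V\in\mathcal V$, let $R_V$ be the set of $u\in\ell^1$ such that
$$t\in F\cap V,\quad \eta\ge0,\quad t+\eta u\in V\quad\Longrightarrow\quad t+\eta u\in F.$$
This is a closed cone, because $V$ is open and $F$ is closed. Also $R_V\subseteq R_{V'}$ if $V'\subseteq V$.

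For $u\in R_V$ it suffices that each $t\in F\cap V$ satisfy $t+\eta u\in F$ for all small $\eta\ge0$. To see this, follow a segment in the convex set $V$ up to the end of its largest initial piece contained in $F$, and apply the local property there. This criterion shows that $R_V$ is closed under addition.

We claim that
$$\text{if $u$ is admissible and $V\in\mathcal V$, then $u\in R_{V'}$ for some $V'\in\mathcal V$ with $V'\subseteq V$.}\tag{2.4}$$
By (2.3), the nonempty Baire space $\Gamma\cap V$ is covered by the closed sets
$$F_n=\{t\in\ell^1;\ t+\eta u\in F\ \text{ for }0\le\eta\le1/n\}.$$
So some $F_n$ contains $\Gamma\cap V'$ for some $V'\in\mathcal V$ with $V'\subseteq V$. By density it contains $F\cap V'$, and the criterion gives (2.4).

*Conclusion.* The map $A\mapsto u_A$ is continuous on $\{0,1\}^{\mathbb N}$. By (2.4), this compact space is covered by the countably many closed sets $\{A;\ u_A\in R_V\}$. One of them contains a cylinder. Thus there are $V\in\mathcal V$, $m\in\mathbb N$ and $A_0\subseteq\{1,\dots,m\}$ such that
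$$u_{A_0}+\varepsilon_ke_k\in R_V\qquad(k>m).$$
By (2.4), we may shrink $V$ so that also $-u_{A_0}\in R_V$. Then $e_k\in R_V$ for all $k>m$.

Take $t\in F\cap V$ and $\rho>0$ with $B(t,\rho)\subseteq V$. We obtain $t+\rho e_k\in F$, and hence $Jt+\rho d_k\in M$, for all $k>m$. So $(d_k)$ has a subsequence converging in $X$, a contradiction. ∎

For the next proposition, let $Q\subseteq D$ be compact and convex, and let $P:D\to2^X$ have open convex, possibly empty, values. We consider two alternative hypotheses:

- (P1) $\{x\in D;\ z\in P(x)\}$ is open in $D$ for each $z\in D$;
- (P2) $Q$ is finite-dimensional, and $\{x\in D;\ x+u\in P(x)\}$ is open in $D$ for each $u\in X$.

**Proposition 2.3.** *Each of* (P1) *and* (P2) *implies the following.*

- (a) *If $z\in D$ and $L=\operatorname{conv}(Q\cup F)$ with $F\subseteq D$ finite, then $\{x\in L;\ z\in P(x)\}$ is open in $L$.*
- (b) *Let $a\in D$, $o\in P(a)\cap D$ and $0<\lambda<1$. If $N=D\cap B(a,r)$ with $r>0$ small enough, then*
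$$\{(x,w)\in N\times D;\ (1-\lambda)o+\lambda w\in P(x)\}$$
*is a $G_\delta$ subset of $N\times D$.*

**Proof.** (a) This is clear under (P1). Under (P2), let $x_0\in L$ and $z\in P(x_0)$, and let $Y$ be the finite-dimensional span of $L\cup\{z\}$. Choose finitely many $u_i\in Y\cap(P(x_0)-x_0)$ whose convex hull is a neighborhood of $z-x_0$ in $Y$. For $x\in L$ near $x_0$, all the points $x+u_i$ lie in $P(x)$, and $z$ lies in their convex hull.

(b) Put $\kappa=0$, $Z=D$ under (P1), and $\kappa=1$, $Z=X$ under (P2). Define
$$R(x)=P(x)-\kappa x,\qquad c=o-\kappa a,\qquad \zeta(x,w)=(1-\lambda)o+\lambda w-\kappa x .$$
For each $z'\in Z$, the set $\{x\in D;\ z'\in R(x)\}$ is open in $D$. In particular, $c\in R(x)$ for all $x\in N$ if $r$ is small.

Let $W_n$ be the set of $(x,w)\in N\times D$ for which there are $\mu\in(0,1)$ and $z'\in R(x)\cap Z$ with
$$\|\zeta(x,w)-\mu c-(1-\mu)z'\|<\mu/n .$$
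Each $W_n$ is open. We show that $\zeta=\zeta(x,w)$ lies in $R(x)$ exactly when $(x,w)\in\bigcap_nW_n$.

Suppose that $\zeta\in R(x)$. For small $\eta>0$, the point $z'=\zeta+\eta(\zeta-c)$ lies in $R(x)$. It also lies in $Z$, since under (P1) it equals $o+(1+\eta)\lambda(w-o)$. With $\mu=\eta/(1+\eta)$, the norm above vanishes.

Conversely, suppose that $(x,w)\in\bigcap_nW_n$, and choose $n$ with $B(c,1/n)\subseteq R(x)$. Then $\zeta=\mu c'+(1-\mu)z'$ with $c'\in B(c,1/n)$ and $z'\in R(x)$. Hence $\zeta\in R(x)$. ∎

**Proposition 2.4.** *Let $Q\subseteq D$ be compact and convex, and let $S:D\to2^Q$ have a closed graph and nonempty convex values. Let $N$ be a neighborhood in $D$ of the fixed point set of $S$. Then there is $\delta>0$ such that*
$$x\in D,\quad \operatorname{dist}\big(x,\ \operatorname{conv}S(D\cap B(x,\delta))\big)\le\delta\quad\Longrightarrow\quad x\in N .$$

**Proof.** Otherwise there are $x_n\in D\setminus N$ satisfying the inequality with $\delta=1/n$. Passing to a subsequence, we have $x_n\to x\in Q$. Since $S$ has a closed graph and $Q$ is compact, $S$ is upper semicontinuous. Thus, for each $\varepsilon>0$, the convex set $S(x)+B(\varepsilon)$ contains $S(D\cap B(x_n,1/n))$ for large $n$. It follows that $x\in S(x)$. Then $x_n\in N$ for large $n$, a contradiction. ∎

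We now prove the basic theorem. It concerns maximal elements, so it also applies to nonlinear inequalities of Ky Fan type.

**Theorem 2.5.** *Suppose that $D$ is not locally compact. Let $Q$ and $K$ be compact subsets of $D$, with $Q$ convex. Let $S:D\to2^D$ and $P:D\to2^X$, and put $E=\{x\in Q;\ x\in S(x)\}$. Assume that*

- (i) *the multifunction $x\mapsto S(x)\cap Q$ has a closed graph and nonempty convex values;*
- (ii) *$P(x)$ is open and convex and $x\notin P(x)$ for all $x\in D$, and* (P1) *or* (P2) *holds;*
- (iii) *$E$ has a neighborhood $U$ in $D$ such that $S(x)\cap Q\cap\operatorname{cl}P(x)\neq\emptyset$ whenever $x\in U\setminus K$ and $P(x)\cap D\ne\emptyset$.*

*Then $P(\bar x)\cap D=\emptyset$ for some $\bar x\in E$.*

**Proof.** Replace $S(x)$ by $S(x)\cap Q$, and translate so that $0\in Q$. The set $E$ is compact, and it is nonempty by the Kakutani–Fan theorem [11]. Suppose that $P(a)\cap D\ne\emptyset$ for every $a\in E$. We shall construct a set forbidden by Proposition 2.2.

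*Step 1. Choice of the data.* For each $a\in E$, choose $o_a\in P(a)\cap D$ and $\lambda_a\in(0,1)$ with $(1-\lambda_a)o_a\in P(a)$. By Proposition 2.3(a), the sets
$$\{x\in Q;\ o_a\in P(x),\ (1-\lambda_a)o_a\in P(x)\}$$
are open in $Q$. Finitely many of them cover $E$. Let $O$ be the convex hull of the corresponding points $o_a$, and let $\lambda$ be the least of the corresponding numbers $\lambda_a$. Then for each $a\in E$ there is $o\in O$ such that both $o$ and $(1-\lambda)o$ lie in $P(a)$.

Apply both parts of Proposition 2.3 at each $a\in E$, and take another finite subcover. We obtain closed sets $N_1,\dots,N_m\subseteq U$, whose union $N$ is a neighborhood of $E$ in $D$, and points $o_1,\dots,o_m\in O$ with the following properties. Writing
$$z_j(w)=(1-\lambda)o_j+\lambda w\qquad(w\in D),$$
we have, for each $j$,
$$z_j(0)\in P(x)\quad\text{for all }x\in N_j\cap\operatorname{conv}(Q\cup O),\tag{2.5}$$
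$$\mathcal G_j=\{(x,w)\in N_j\times D;\ z_j(w)\in P(x)\}\quad\text{is }G_\delta\text{ in }N_j\times D.\tag{2.6}$$

Take $\delta$ from Proposition 2.4 for this $N$. Choose $s\in(0,1)$ such that
$$s\,\|z_j(w)-q\|\le\delta\qquad(q\in Q,\ w\in D\cap B(1),\ 1\le j\le m).\tag{2.7}$$
For $w\in D$, put
$$Q_w=(1-s)Q+s(1-\lambda)O+s\lambda w=Q_0+s\lambda w .$$
This is a compact convex subset of $\operatorname{conv}(Q\cup O\cup\{w\})$. Define
$$G=\{w\in D;\ \|w\|<1,\ \text{and } z_j(w)\in P(x)\text{ for all }j\text{ and all }x\in N_j\cap Q_w\}.$$
By (2.5), $0\in G$.

*Step 2. $G$ is $G_\delta$ in $D$.* By (2.6), the complement of $\mathcal G_j$ in $N_j\times D$ is a union of closed sets $A_{jn}$, $n\in\mathbb N$. Since $Q_0$ is compact, each set
$$\{w\in D;\ (q+s\lambda w,\,w)\in A_{jn}\text{ for some }q\in Q_0\}$$
is closed. The union of these sets and of $\{w\in D;\ \|w\|\ge1\}$ is $D\setminus G$.

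*Step 3. $G$ is radially open in $D$.* Let $w\in G$ and $d\in D$, and put $w_\eta=w+\eta(d-w)$. Suppose that $w_{\eta_n}\notin G$ for some sequence $\eta_n\downarrow0$. Passing to a subsequence, we find an index $j$ and points $x_n\in N_j\cap Q_{w_{\eta_n}}$ such that
$$z_j(w_{\eta_n})\notin P(x_n),\qquad x_n\to x\in N_j\cap Q_w .$$
The open set $P(x)$ contains $z_j(w)$, so it contains $z_j(w_\eta)$ for some fixed $\eta\in(0,1)$. All the points $x_n$ and $x$ lie in $\operatorname{conv}(Q\cup O\cup\{w,d\})$. By Proposition 2.3(a), $P(x_n)$ contains both $z_j(w)$ and $z_j(w_\eta)$ for large $n$. By convexity it then contains $z_j(w_{\eta_n})$ for large $n$, a contradiction.

*Step 4. $Q_w$ meets $K$ for every $w\in G$.* Suppose that $w\in G$ and $Q_w\cap K=\emptyset$. To each $x\in Q_w$ we assign points $q_x\in S(x)$ and $p_x\in Q_w$, and an open neighborhood $V_x\subseteq B(x,\delta)$ of $x$ in $Q_w$, as follows.

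If $x\in N$, choose $j$ with $x\in N_j$. Then $x\in U\setminus K$ and $z_j(w)\in P(x)\cap D$. By (iii), there is $q_x\in S(x)\cap\operatorname{cl}P(x)$. Since $P(x)$ is open and convex,
$$p_x:=(1-s)q_x+s\,z_j(w)\in P(x).$$
By Proposition 2.3(a), we can choose $V_x$ so that $p_x\in P(x')$ for all $x'\in V_x$.

If $x\notin N$, take any $q_x\in S(x)$, put $p_x=(1-s)q_x+s\,z_1(w)$, and choose $V_x$ disjoint from the closed set $N$.

In both cases, $\|p_x-q_x\|\le\delta$ by (2.7). Let $(\beta_i)$ be a continuous partition of unity on $Q_w$ subordinate to a finite subcover $(V_{x_i})$. By Brouwer's theorem, applied in $\operatorname{conv}\{p_{x_i}\}$, there is $x\in Q_w$ with
$$x=\sum_i\beta_i(x)\,p_{x_i}.$$
If $\beta_i(x)>0$, then $\|x-x_i\|\le\delta$. Hence $x$ is within distance $\delta$ of
$$\sum_i\beta_i(x)\,q_{x_i}\in\operatorname{conv}S(D\cap B(x,\delta)).$$
Proposition 2.4 gives $x\in N$. Consequently, whenever $\beta_i(x)>0$, the set $V_{x_i}$ meets $N$, so $x_i\in N$ and $p_{x_i}\in P(x)$. By convexity, $x\in P(x)$, contrary to (ii).

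*Step 5.* By Step 4, $G$ is contained in the compact set $(s\lambda)^{-1}(K-Q_0)$. By Steps 1–3, this contradicts Proposition 2.2. ∎

Our main result on quasi-variational inequalities follows.

**Theorem 2.6.** *Let $D$ be a closed convex subset of a normed space $X$, and suppose that $D$ is not locally compact. Let $Q$ and $K$ be compact subsets of $D$, with $Q$ convex, and put $E=\{x\in Q;\ x\in S(x)\}$. Assume that*

- (i) *the multifunction $x\mapsto S(x)\cap Q$ has a closed graph and nonempty convex values;*
- (ii) *$T$ satisfies* (T0)*, and either* (T1) *holds, or* (T2) *holds with $\operatorname{ri}D\neq\emptyset$ and $Q$ finite-dimensional;*
- (iii) *$E$ has a neighborhood $U$ in $D$ such that, for all $x\in U\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap Q$ satisfies $\langle y,z-x\rangle\le0$.*

*Then there are $\bar x\in S(\bar x)\cap Q$ and $\bar y\in T(\bar x)$ such that*
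$$\langle\bar y,z-\bar x\rangle\ge0\qquad\text{for all }z\in D.$$
*Thus $\bar x$ is an unconstrained solution of* QVI$(T,S,D)$*. If the inequality in* (iii) *is strict, then $\bar x\in K$.*

**Proof.** Translate so that $0\in D$. We apply Theorem 2.5 in the normed space $X_0=\operatorname{span}D$, with
$$P(x)=\{z\in X_0;\ \varphi(x,z)>0\}.$$
By Proposition 2.1, $P(x)$ is open and convex. Also $x\notin P(x)$.

Condition (T1) is exactly (P1). If $\operatorname{ri}D\ne\emptyset$, then $D-D$ absorbs $X_0$. The set in (T2) does not change when $u$ is multiplied by a positive number, so (T2) then holds for all $u\in X_0$. With $Q$ finite-dimensional, this is (P2).

Let $x\in U\setminus K$ and $P(x)\cap D\neq\emptyset$. By (iii) and (2.1), the maximum of $\varphi(x,\cdot)$ on the compact convex set $S(x)\cap Q$ is nonnegative. Let $q$ be a maximizer and let $o\in P(x)$. By concavity, $(1-\eta)q+\eta o\in P(x)$ for $0<\eta\le1$. Hence $q\in\operatorname{cl}P(x)$.

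Theorem 2.5 now gives $\bar x\in E$ with $\varphi(\bar x,z)\le0$ for all $z\in D$. Formula (2.1), with $A=D$, gives $\bar y$. If (iii) is strict, then $\bar x\notin K$ would yield $z\in D$ with $\langle\bar y,z-\bar x\rangle<0$, which is impossible. ∎

The theorem says something even about ordinary variational inequalities. Take $S\equiv Q$. If the Karamardian inequality holds outside $K$ with test points in $Q$, then VI$(T,D)$ has a solution in $Q$ itself, however large $K$ may be.

The hypothesis on $D$ is necessary as well as sufficient.

**Corollary 2.7.** *For a closed convex set $D$ with more than one point, the following are equivalent.*

- (a) *$D$ is not locally compact.*
- (b) QVI$(T,S,D)$ *has an unconstrained solution in $K$ whenever $H\subseteq K$ are compact subsets of $D$ with $H$ finite-dimensional, $T$ satisfies* (T0) *and* (T1)*, $S$ has a closed graph and convex values meeting $H$, and the Karamardian condition holds on $(H,K)$.*

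*In particular, Assertion B is true whenever $D$ is not locally compact. If $X$ is complete,* (a) *also implies* (b) *without the restriction on the dimension of $H$.*

**Proof.** Assume (a). The set $Q=\operatorname{cl}\operatorname{conv}H$ is compact if $H$ is finite-dimensional or $X$ is complete. Theorem 2.6, with $U=D$, gives (b). The claim about Assertion B follows because a Hausdorff continuous multifunction with closed values has a closed graph.

Now let $D$ be locally compact. We may assume that $0\in D$. Choose $e\in D\setminus\{0\}$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. A locally finite partition of unity gives a norm continuous map $g:D\setminus\{0\}\to X^*$ with $\langle g(x),x\rangle>0$. Let $\theta$ be continuous, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$T(x)=-(1-\theta(\|x\|))\,e^*+\theta(\|x\|)\,g(x),$$
with $T(0)=-e^*$, and take $S\equiv H=\{0\}$ and $K=D\cap B(2)$. The hypotheses in (b) hold. The only fixed point is $0$, and $\langle T(0),e\rangle<0$. So (b) fails. ∎

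We turn to Ricceri's problem [15], which he posed for Hausdorff topological vector spaces. In a normed space it reads as follows.

**Ricceri's Conjecture 2.8.** *Let $H\subseteq K$ be compact subsets of $D$, with $H$ finite-dimensional. Suppose that*

- (i) *$T$ satisfies* (T0) *and* (T2)*;*
- (ii) *$S$ is lower semicontinuous, with a closed graph and convex values meeting $H$;*
- (iii) *each $S(x)$ has nonempty interior relative to $\operatorname{aff}D$;*
- (iv) *if $x\in S(x)\setminus K$, then $\sup_{z\in S(x)\cap H}\varphi(x,z)>0$.*

*Then* QVI$(T,S,D)$ *has a solution in $K$.*

**Theorem 2.9.** *In every normed space, the conclusion of Conjecture 2.8 holds if the inequality in* (iv) *is assumed for all $x\in U\setminus K$, where $U$ is some neighborhood in $D$ of the fixed point set of $S$.*

*If $D$ is infinite-dimensional, there is even an unconstrained solution in $K\cap\operatorname{conv}H$. In that case lower semicontinuity of $S$ may be omitted, and* (iii) *may be weakened to $\operatorname{ri}D\ne\emptyset$.*

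**Proof.** For finite-dimensional $D$, apply Theorem A. Let $D$ be infinite-dimensional. Condition (iii) implies $\operatorname{ri}D\neq\emptyset$, so $D$ is not locally compact, by Riesz's theorem. Apply the second alternative of Theorem 2.6 with $Q=\operatorname{conv}H$. Its condition (iii) holds with strict inequality. ∎

## 3. EXAMPLES

The first example shows that on a compact domain even ordinary solvability can fail. It exploits the well-known discontinuity of convex functions at nonpolyhedral boundary points; see Ernst [10].

**Example 3.1 (Assertion B is false in $R^3$).** Let
$$H=K=D=\{x\in R^3;\ |x_1|\le1,\ x_2^2\le x_3\le1\}.$$
For $x\in R^3$, put $\tau=\min\{\max\{x_1,0\},1\}$ and
$$S(x)=\{(r,\tau,\tau^2);\ |r|\le1\}.$$
This multifunction is Lipschitzian, and its values are segments in $D$.

For $x\in D$ with $t=x_1\le0$, let $T(x)=(-1,0,0)$. For $x\in D$ with $t=x_1>0$, let
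$$T(x)=(-1,0,0)+\theta(x)\,v_t,$$
where
$$v_t=(2,\ 2t^{-2},\ -t^{-3}),\qquad \theta(x)=\max\{0,\ 1-4t^{-2}\|x-(t,t,t^2)\|\}.$$
Then $T$ is continuous on $D\setminus\{0\}$.

Fix $z\in D$. If $\theta(x)>0$, then $2tx_2-x_3\ge t^2/4$. Also $z_3-2tz_2\ge0$ for small $t>0$, since either $z_3>0$ or $z_2=z_3=0$. Hence, for such $x$ near $0$,
$$\langle v_t,x-z\rangle=2(t-z_1)+t^{-3}(2tx_2-x_3)+t^{-3}(z_3-2tz_2)\ge-2+\frac1{4t}>0 .$$
Thus $x\mapsto\langle T(x),x-z\rangle$ is lower semicontinuous on $D$, and (T1) holds.

Outside $D$, put $T(x)=x-\pi(x)$, where $\pi$ is the Euclidean projection onto $D$. Then $\langle T(x),z-x\rangle<0$ for all $x\notin D$ and $z\in D$. So the hypotheses also hold in the exact form of [4, Theorem 2.7].

The fixed points of $S$ are $(t,0,0)$ for $-1\le t\le0$, and $(t,t,t^2)$ for $0<t\le1$. At a point of the first kind, $z=(1,0,0)\in S(x)$ gives $\langle T(x),z-x\rangle=t-1<0$. At a point of the second kind, $z=(-1,t,t^2)\in S(x)$ gives $\langle T(x),z-x\rangle=-1-t<0$. There is no solution.

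The remaining examples concern the hypotheses of Theorems 2.5 and 2.6.

**Example 3.2 (The neighborhood $U$ cannot be replaced by the fixed point set).** Let $D=X=\ell^2$, with coordinates $x_0,x_1,\dots$. Put
$$f(x)=\big(1,\ \max\{2x_0-1,0\},\ 2x_1,\ 2x_2,\ \dots\big),\qquad S(x)=[0,f(x)],\qquad T\equiv-e_0 .$$
The equation $x=tf(x)$, with $0\le t\le1$, means that
$$x_0=t,\qquad x_1=t\max\{2t-1,0\},\qquad x_{k+1}=2tx_k\quad(k\ge1).$$
It has no solution in $\ell^2$ for $t>1/2$. So the fixed point set is $[0,e_0/2]$. With $Q=K=[0,e_0/2]$, the Karamardian inequality holds vacuously at the fixed points outside $K$. At each fixed point, $e_0\in S(x)$ and $\langle T(x),e_0-x\rangle<0$. Thus the problem has no solution, although $S$ is Lipschitzian and $T$ is constant.

**Example 3.3 ($K$ cannot be an arbitrary closed nowhere dense set).** Let $D=[-1,1]^2\times\ell^2$, with points $x=(x_1,x_2,\xi)$. Let $\sigma$ be the subdifferential of the absolute value. Put
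$$T(x)=\{-1\}\times2\sigma(x_2)\times\{0\},\qquad S(x)=\{0\}\times\big(-\max\{x_1,0\}\,\sigma(x_2)\big)\times\{0\},$$
$$Q=\{0\}\times[-1,1]\times\{0\},\qquad K=[0,1]\times\{0\}\times\ell^2 .$$
Conditions (i) and (ii) of Theorem 2.6 hold. For $x\in D\setminus K$, $y\in T(x)$ and $z\in S(x)$, we have
$$\langle y,x-z\rangle=|x_1|+2|x_2|>0.$$
The only fixed point is $0$, and it does not solve VI$(T,D)$.

**Example 3.4 (In Theorem 2.5, radially open values do not suffice).** Let $D=X$ be $\ell^2$ with the incomplete norm $\|x\|=\|(x_k/k)_{k\ge1}\|_2$, in which closed $\ell^2$-balls are compact. Fix $e\ne0$, and put
$$P(x)=\{z;\ \|z-e\|_2<\|x-e\|_2\},\qquad S\equiv Q=\{0\},\qquad K=\{x;\ \|x-e\|_2\le\|e\|_2\}.$$
The values of $P$ are convex and radially open, $x\notin P(x)$, condition (P1) holds, and $0\in P(x)$ for $x\notin K$. Nevertheless, $e\in P(0)$.
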